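# The solution sets of Lipschitz equations with the Aubin property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Steffensen's method for generalized equations aim at a locally unique solution, but assume only a pseudo-Lipschitz inverse. We determine which solution sets this assumption allows for single-valued Lipschitz data in finite dimension at least three. Let $n\ge m\ge3$. A subset of $\mathbb R^n$ is the zero set of a Lipschitz map $\mathbb R^n\to\mathbb R^m$ with Lipschitz set-valued inverse (a Lipschitz quotient) if and only if it is nonempty and closed and its complement satisfies a John condition with centre at infinity. Thus $n\ge 3$ such equations in $n$ unknowns can have a hyperplane, or a Cantor set of dimension arbitrarily close to $n$, as their exact solution set. The description fails when $m\le2\le n$. We also give a local version under the hypotheses used for Steffensen's method.

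## 1. Introduction

Argyros and Hilout [2] approximate a solution $x^*$ of

$$0\in F(x)+G(x)\tag{1.1}$$

by Steffensen's method

$$0\in F(x_k)+[x_k,g(x_k);F](x_{k+1}-x_k)+G(x_{k+1}).\tag{1.2}$$

Here $[\cdot,\cdot;F]$ is a divided difference and $g$ is an auxiliary map fixing $x^*$. Their stated target is a locally unique solution. But of the closed-graph map $G$ they assume only that $(F(x^*)+G)^{-1}$ is pseudo-Lipschitz, with a modulus small relative to the Lipschitz constant of $F$. Accordingly, they prove that *some* sequence satisfying (1.2) converges superlinearly to $x^*$. What does their assumption say about the solutions near $x^*$?

For general set-valued $G$ it says nothing beyond closedness, because $G^{-1}$ may be constant. The question has content when $G$ is single-valued and Lipschitz on $\mathbb R^n$, so that (1.1) consists of $n$ equations in $n$ unknowns. The solution is then isolated if the data are directionally differentiable, by a theorem of Fusek [7].

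Lipschitz maps with a Lipschitz set-valued inverse were studied, under the name *Lipschitz quotients*, by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3]. Self-maps of the plane in this class have finite fibres [3, 8], and [3] asks whether fibres are discrete for self-maps of $\mathbb R^n$, $n\ge3$. The discrete ones are exactly the maps of bounded length distortion; see [9]. With fewer equations than unknowns, Csörnyei [4] constructed a Lipschitz quotient $\mathbb R^3\to\mathbb R^2$ with a fibre containing a plane.

We describe all possible fibres of Lipschitz quotients $\mathbb R^n\to\mathbb R^m$ for $n\ge m\ge3$ (Theorem 3.1). The description has two consequences:

(a) the possible solution sets do not depend on the number $m\ge 3$ of equations;

(b) for square systems with $n\ge3$, fibres may be not only non-discrete but hypersurfaces, or sets of dimension arbitrarily close to $n$.

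Section 4 gives the corresponding statement for (1.1).

The proof is a self-similar piecewise linear construction. It uses Alexander's device of reflecting alternate simplices [1]. Pulling thin fingers through a manifold to make a map open goes back to Wilson [13] and Walsh [12], who impose no Lipschitz bounds. Cut-and-paste modifications with uniform bounds on all scales are in the tradition of Rickman's Picard construction; see [6].

## 2. Preliminaries

We use the maximum norm, write $B_r(x)$ for the closed ball, and write $y=(y',y_n)$ for points of $\mathbb R^n$.

**Definition 2.1.** A Lipschitz map $f:\mathbb R^n\to\mathbb R^m$ is a *Lipschitz quotient* if, for some $L$,

$$f(B_{Lr}(x))\supset B_r(f(x))\quad\text{for all }x\text{ and }r>0.\tag{2.1}$$

A map is *$L$-open at $x$* if the inclusion in (2.1) holds at $x$ for a sequence of radii $r\to0$.

Condition (2.1) says that $f^{-1}$ has nonempty values and is $L$-Lipschitz for the Hausdorff distance. In particular, $f^{-1}$ is pseudo-Lipschitz around every point of its graph. The next lemma is the usual variational argument.

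**Lemma 2.2.** *A continuous map $\mathbb R^n\to\mathbb R^m$ that is $L$-open at every point satisfies (2.1) with $2L$.*

*Proof.* Given $x_0$ and $y$, let $x$ minimize $\|f(x)-y\|+\|x-x_0\|/(2L)$. If $f(x)\ne y$, openness lets us decrease the first term by a small $r$ while increasing the second by at most $r/2$. Hence $f(x)=y$ and $\|x-x_0\|\le2L\|f(x_0)-y\|$. ∎

Our condition on a set $Z\subset\mathbb R^n$ is a John condition with centre at infinity (compare [10]):

**(J)** There is $c\in(0,1]$ such that every point of $\mathbb R^n$ is the starting point of a $1$-Lipschitz curve $\gamma:[0,\infty)\to\mathbb R^n$ with $\operatorname{dist}(\gamma(t),Z)\ge ct$ for all $t$.

In the constructions below, $n\ge3$. We use three facts of piecewise linear (PL) topology [11, Chapters 1 and 3].

**(P1)** The closure of the complement of a PL $n$-ball in a PL $n$-sphere is a PL ball. A PL homeomorphism between the boundaries of two PL balls extends to the balls.

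**(P2)** Two orientation-preserving PL embeddings of a finite disjoint union of $n$-balls into the interior of a connected oriented PL $n$-manifold differ by a PL homeomorphism with compact support in the interior.

**(P3)** Suppose a PL $n$-ball $E$, interior to a PL $n$-manifold, meets an $n$-dimensional submanifold $Y$ exactly in a common boundary $(n-1)$-disc. Then a PL homeomorphism supported arbitrarily near $E$ takes $Y\cup E$ onto $Y$.

All our PL maps are injective on each simplex. A *sheeted manifold* is a PL $n$-manifold with a PL projection $\pi$ to $\mathbb R^n$; lengths and linear parts are measured in the coordinates $\pi$. A PL map is *uniform* if it has only finitely many linear parts. A PL map is conical near each point. So if a uniform map is open at $x$, it satisfies the inclusion in (2.1) at $x$ for all small $r$, with $L$ depending only on its linear parts. *Similarities* will always have a signed permutation as orthogonal part.

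Let $\Delta\subset\mathbb R^n$ be an unknotted PL $(n-1)$-disc, that is, the image of a flat one under a PL homeomorphism of $\mathbb R^n$. To *cross-glue* two sheets along the *slit* $\Delta$, cut both along $\Delta$ and join each side of one cut to the opposite side of the other. The projection remains open, being a double branched cover near $\partial\Delta$. Topologically the result is a connected sum, or a boundary connected sum if the slit enters both sheets through a disc in their boundaries.

The *pancake* over a PL ball consists of an upper and a lower copy of the ball, glued along the boundary, which we call its *fold*. It is a sheeted sphere.

**The model.** Put

$$S=[-16,16]^{n-1}\times\{0\},\qquad \hat\Pi=\{y:0\le2y_n\le16-\|y'\|\},\qquad \Pi_h=\hat\Pi\cap\{y_n\le h\},\qquad \Pi=\Pi_2,$$

$$C_0=[-2,2]^{n-1}\times[2,5],\qquad T=[-18,18]^{n-1}\times[-5,5],\qquad D=\{0\}\times[-1,1]^{n-2}\times[4,7].$$

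Let $T_1,T_2$ be the closed $1$- and $2$-neighbourhoods of $T$. Cross-glue $\Pi_6$ (the *main sheet*) and $T_1$ (the *spare sheet*) along $D\cap T_1$. The result is a PL ball $V$.

Let $E\subset V$ be formed by $C_0$ on the main sheet and $T$ on the spare sheet. It is a PL ball interior to $V$, and it meets $\Pi$ in a disc. Put $U=\Pi\cup E$. By (P3), fix a PL homeomorphism $\rho$ of $V$ that is the identity near $\partial V\cup\Pi_1$ and has $\rho(U)=\Pi$. Define

$$\varphi=\pi\circ\rho^{-1}:\Pi\to T,\qquad R=\rho(E).$$

The ball $R$ lies in $\operatorname{int}\hat\Pi\setminus\Pi_1$, and $\varphi(R)=T$.

A *cell* of a map $h$ is a pair $(e,\tau)$, where $e$ is a PL embedding of $\Pi$, $\tau$ is a similarity, and $h\circ e=\tau\circ\varphi$. We also call $e(\Pi)$ a cell. Its *base* is $e(S)$, and its *ratio* is that of $\tau$. The point of a cell is that its image contains a full neighbourhood of the image of its base, even if $h$ folds there.

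## 3. Analysis of the solution set

**Theorem 3.1.** *Let $n\ge m\ge3$ and $Z\subset\mathbb R^n$. There is a Lipschitz quotient $f:\mathbb R^n\to\mathbb R^m$ with $f^{-1}(0)=Z$ if and only if $Z$ is nonempty, closed and satisfies (J).*

The proof rests on two propositions. The first covers all folds of a map by cells. The second replaces a cell by smaller cells without loss in the constants.

A *scheme* is a sheeted manifold $\mathcal X$, possibly with boundary, with the following walls and cores.

* A *wall* is a subset that $\pi$ maps homeomorphically onto $\tau\Pi_1$ for a similarity $\tau$. Its base is the part over $\tau S$. Walls meet only in their bases, and $\pi$ is open at all interior points of $\mathcal X$ outside the bases.
* A *core* is a triple $(W,\ell,A)$, usually denoted by $W$. Here $\ell$ is a power of $2$, and $W$ is a finite union of cubes of the grid $\ell\mathbb Z^n$ whose closed $t\ell$-neighbourhoods $W^t$, $0<t\le1$, are PL balls. The *anchor* $A$ is a connected open subset of $\operatorname{int}\mathcal X$, relatively compact in $\mathcal X$ and disjoint from the bases, with $\pi(A)\subset W$.

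Two cores are *adjacent* if their anchors meet. We require:

**(S1)** For each core $W$ and each $y\in\partial W$ there is an adjacent core $W'$ with $B_{2\ell}(y)\subset W'$ and $W\cap W'$ connected.

**(S2)** Each wall is assigned to a core $W$. The anchor of $W$ contains the interior of the wall, and $\operatorname{int}W$ contains its projection.

**(S3)** The anchors are locally finite, and each core has boundedly many adjacent cores and walls. For each $j$, the cores within $j$ adjacency steps of a given core, with their anchors and walls, form one of finitely many configurations up to translation and dilation.

A scheme may also have pairwise disjoint *parking cubes* $c_W\subset A$, outside the walls, on which $\pi$ is injective. They are then part of the configurations in (S3).

Given powers of two $\mu$ and $N\gg\mu$, consider the pancakes over $W^{j/\mu}$, $1\le j\le\mu$, for all cores. Divide each fold into grid $(n-1)$-cubes of side $\ell/N$, and the base of each wall into $N^{n-1}$ equal cubes. Call these cubes *tiles*.

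For a tile $Q$, let $\tau_Q$ be a similarity, of ratio $r_Q$, that takes $S$ to the projection of $Q$ and the direction $e_n$ to the inner normal. We let its orthogonal part depend only on that normal, and take it to be the identity when the normal is $e_n$.

For a pancake $P$, let $K_P$ be its lower copy together with the sets $\tau_Q\Pi$ on its upper copy, where $Q$ ranges over its tiles. This is a PL ball.

**Proposition 3.2.** *For every scheme there is $\mu$ such that, for all large $N$, the upper copies of the pancakes can be cross-glued to $\mathcal X$ and to one another to form a sheeted manifold $\mathcal M$ with these properties.*

*(a) The projection is open at every interior point outside the tiles.*

*(b) For each tile there is an embedding $\iota_Q:V\to\mathcal M$ with $\pi\iota_Q=\tau_Q\pi$ and $\iota_Q(S)=Q$. It takes the main sheet into the wall or upper copy that carries $Q$, and the spare sheet into the upper copy of another pancake. The images are locally finite and meet only in tiles.*

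*(c) There is a uniform homeomorphism $H:\mathcal M\to\mathcal X$. It is the identity near $\partial\mathcal X$ and on $\iota_Q(\Pi)$ for wall tiles $Q$. Each point of $\mathcal M$ either is a point of $\mathcal X$ fixed by $H$, or lies in the anchor or a pancake of some core and is mapped into the anchor of a core boundedly many steps away.*

*(d) If parking cubes are given, then $H(K_P)\subset\operatorname{int}c_W$ for each pancake $P$ of $W$. Up to translation and dilation there are only finitely many maps $H|K_P$.*

**Proposition 3.3.** *There are a Lipschitz map $\varphi':\Pi\to T$, countably many cells $(e_Q,\tau_Q)$ of $\varphi'$ with ratios $r_Q\le\frac12$, a nonempty finite set $\mathcal E$ of PL embeddings $\Pi\to\mathbb R^n$, and a constant $L$ with the following properties. Write $\Pi^\flat$ for $\Pi$ minus the interiors of the cells.*

*(a) $\varphi'=\varphi$ on $\partial\Pi$ and near $\partial\Pi\cap\Pi_1$. On $\operatorname{int}\Pi$ the map $\varphi'$ is uniform, and it is open outside the bases.*

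*(b) The cells meet only in their bases, and they are locally finite at each point of $\operatorname{int}\Pi\cup\Pi_1$. Their bases cover $S$.*

*(c) For $e\in\mathcal E$ we have $e\circ e_Q=\sigma\circ e'$, where $e'\in\mathcal E$ and $\sigma$ is a similarity of ratio $r_Q$.*

*(d) For $z\in\Pi\setminus\Pi_1$ there is $\tilde z\in\Pi^\flat$ with $\varphi'(\tilde z)=\varphi(z)$ and $\|\tilde z-z\|\le L\operatorname{dist}(z,\partial\Pi)$. In particular, $\varphi'(\Pi^\flat)=T$.*

*(e) Each point of $\tau_Q(T_1\setminus T)$ has a preimage in $\Pi^\flat$ within $Lr_Q$ of every point of $e_Q(\Pi)$.*

**Proof of Proposition 3.2.** Every choice below depends only on the configuration within boundedly many steps. We colour the cores, and later the pancakes, with finitely many colours so that any two whose choices interact have different colours. We go through the colours in order and make homothetic choices in homothetic situations. By (S3), each stage produces finitely many objects up to translation and dilation. So "small" and "thin" can be taken uniformly relative to $\ell$.

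*Step 1: suppliers.* Let $Q$ be a tile of the pancake over $W^t$. The point $z_Q=\tau_Q(16e_n)$ is the centre of a grid cube of side $\ell/N=32r_Q$ inside $W^t$. Hence $\operatorname{dist}(z_Q,W)\le t\ell-16r_Q$. Let $y_Q\in\partial W$ be nearest to $z_Q$, and assign $Q$ to the core $W'$ that (S1) gives for $y_Q$. Assign a wall tile to the core $W'$ of its wall. In both cases $\tau_QT_2\subset W'$ for large $N$.

Fix a large $\Lambda$ depending only on the scheme. Two tiles assigned to the same core $W'$ *conflict* if their projections are within $\Lambda\ell'/N$ of each other. The tiles assigned to $W'$ have size comparable to $\ell'/N$ and come from boundedly many cores and walls. The folds belonging to one core are $\ell/\mu$ apart, so for large $N$ at most one of them comes near a given tile. The number of conflicts of a tile is therefore bounded *independently of $\mu$*.

Take $\mu$ larger than this bound. Give each tile a label $j\le\mu$ so that conflicting tiles have different labels. The pancake over $(W')^{j/\mu}$ is the *supplier* of the tile.

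The *obstacles* of a pancake are the boxes $\tau_QT_2$ for the tiles it supplies. They lie in its core. The *collar* of a pancake or wall is the union of the sets $\tau_Q\Pi_7$ over its own tiles.

For two pancakes of adjacent cores, each component of the union of their obstacles consists of one box or two intersecting boxes, because $\Lambda$ is large. Such a component is star-shaped and has diameter $O(\ell/N)$. A path can therefore be led around it by a detour of that size.

*Step 2: routes.* Before choosing $N$, fix for each adjacent pair of cores a small cube in both anchors on which $\pi$ is injective. In each anchor fix a finite connected graph that joins these cubes, the parking cube, and the points over $\tau(e_n/2)$ in the assigned walls. We choose the graph to avoid the set where $\pi$ is not a local homeomorphism. This is possible because that set has codimension at least two in the anchor.

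Let $Q$ be a tile of a pancake $P$ of $W$, with supplier $P'$ of $W'$. In the cube fixed for $W$ and $W'$, choose a *junction* $q_Q$ whose projection avoids the obstacles of $P$ and $P'$. The *tail* of $Q$ is a path in $\mathbb R^n$. It goes straight from $\tau_Q(7e_n)$ to $z_Q$, straight on to $y_Q$, and then inside $W\cap W'$ to $\pi(q_Q)$, with detours around those obstacles.

Along the two straight pieces, the distance to the fold of $P$ is at least $7r_Q$ plus the length travelled. Afterwards it is at least $\ell/\mu$, before detours. All obstacles other than $\tau_QT_2$ are at distance at least $\Lambda\ell'/(2N)$ from $Q$. So, for large $\Lambda$ and $N$, the detours do not reach either collar. Apart from its starting point, the tail thus avoids the obstacles and collars of both pancakes.

The tail of a wall tile runs inside the wall, from the point over $\tau_Q(7e_n)$ straight to near the point over $\tau(e_n/2)$, with detours around the obstacles of the supplier. By convexity its distance from the boundary of the wall grows linearly, so the same reasoning applies.

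For each pancake $P$, choose a polygonal tree in its anchor. It follows the fixed graph, with detours around the preimages of the obstacles of $P$. It contains the tails of the wall tiles supplied by $P$, and a point $a_P$ interior to the parking cube, if there is one. It has a leaf at the junction of every other tile that $P$ carries or supplies. For large $N$ it avoids the collars of all walls, except at the starting points of its wall tails.

Since $n\ge3$, general position lets us assume that the trees and tails of interacting pancakes have embedded, mutually disjoint projections, except at their common junctions. Of the two pancakes meeting at $q_Q$, call the one of smaller colour *earlier* and the other *later*. We arrange that the tree of the later one continues the tail in a straight line, while the tree of the earlier one arrives perpendicularly.

*Step 3: slits.* The slit $\Delta_P\subset\mathbb R^n$ consists of:

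* a thin $(n-1)$-dimensional ribbon along the projected tree of $P$;
* the disc $\tau_QD$ and a ribbon along the tail, for each wall tile $Q$ supplied by $P$ and each tile $Q$ for which $P$ is the later pancake;
* a small flat disc centred at $\pi(q_Q)$ and perpendicular to the tail, for each tile $Q$ for which $P$ is the earlier pancake.

These are flat discs joined by bands along a tree, so $\Delta_P$ is an unknotted disc. We make the ribbons thinner with each colour. At a junction, the later ribbon then crosses the interior of the earlier small disc and misses its boundary.

Attach the pancakes in order of colour. When $P$ is reached, lift $\Delta_P$ to the manifold already built, starting along the tree in $\mathcal X$. At a junction where $P$ is later, the lift passes through the earlier slit onto the upper copy of the earlier pancake. It continues there along the tail and $\tau_QD$. By Step 2 it meets no other slit, no fold and no branch point. Hence $\pi$ embeds a thin ball neighbourhood $N_P$ of the lift. Cross-glue the upper copy of $P$ to $N_P$ along $\Delta_P$.

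This gives $\mathcal M$, and (a) holds. Consider $\tau_Q\Pi_6$ on the carrier of $Q$ and $\tau_QT_1$ on its supplier. The only cut in either set lies along $\tau_QD$, and there the two are glued to each other. This proves (b).

*Step 4: the homeomorphism.* Attaching $P$ replaces the ball $N_P$ by its connected sum with a sphere. By (P1), the new ball has a PL homeomorphism $h_P$ onto $N_P$ that is the identity on the boundary.

Choose the $N_P$ so thin that they miss the balls $K_{P'}$, the sets $\iota_Q(\Pi)$ for wall tiles, and small cubes around the points $a_{P'}$, for $P'\ne P$. By (P2), we may assume that $h_P$ maps $K_P$ into the small cube around $a_P$, when parking cubes are given.

Homeomorphisms of the same colour have disjoint supports. Let $H$ be the composition over the finitely many colours, with the last colour applied first. Each factor is uniform, and it moves a point only within the anchors and pancakes of adjacent cores. This proves (c) and (d). ∎

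**Proof of Proposition 3.3.** *Step 1: a scheme in the model.* Let $\mathcal X=\operatorname{int}U\cup(\Pi\cap\{y_n<2\})$, with the single wall $\Pi_1$. Let $\delta$ be the distance to $\partial U$ in the length metric. Let $U^-$ be the part of $U$ on the main sheet with $y_n<3$. Its frontier in $U$ is $\Sigma=[-2,2]^{n-1}\times\{3\}$, and on $\Sigma$ the function $\delta$ is the distance to the rim $\partial\Sigma$.

Put $s_0=2^{-6}$. Each core has a dyadic scale $s$, and $\ell=s/16$. There are three kinds.

* *Whitney cores.* Here $W=B_s(w)$ with $w\in s\mathbb Z^n$. The anchor $A$ is a component of $\pi^{-1}(\operatorname{int}W)$ containing a point $u\notin U^-$ with $10s\le\delta(u)<20s$. Such an $A$ covers $\operatorname{int}W$ once or twice and has diameter at most $4s$. Hence $6s\le\delta\le24s$ on $\bar A$.
* *Rim cores.* Here $s\le s_0$ and $W=B_{32s}(w)$ with $w\in\partial\Sigma\cap s\mathbb Z^n$. The anchor is the part of the main sheet over $\operatorname{int}W\cap\{\|y'\|<2-s\}$.
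* *The central core.* Here $W_*=[-17,17]^{n-1}\times[-1,\frac92]$ and $s=s_0$. The anchor $A_*$ is the interior of the union of the spare sheet over $W_*$ and the main sheet over $\Pi_1\cup([-2+s_0,2-s_0]^{n-1}\times[0,\frac92])$. It is connected through the slit. The wall is assigned to this core.

In all cases $W^1\subset T$, the anchor has diameter $O(s)$, and $s\le\delta=O(s)$ on $A\setminus\Pi_1$. Adjacent cores therefore have comparable scales. Since all data are dyadic, (S3) holds. Condition (S2) is clear.

We check (S1); all intersections $W\cap W'$ are convex.

Let $W$ be a Whitney core and $y\in\partial W$, and take $u'\in\bar A$ over $y$. Suppose first that $u'\notin U^-$. Choose a dyadic $s'$ with $10s'\le\delta(u')<20s'$, so that $s'\ge s/2$. Choose a centre in $s'\mathbb Z^n$ within $s'/2$ of $y$. The resulting Whitney core contains $B_{2\ell}(y)$, and its anchor contains $u'$. The same argument works for $W_*$, with $u'$ on the spare sheet, where $\delta(u')\ge\frac12$.

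Suppose next that $u'\in U^-$. Then $\bar A$ contains a point $v\in\Sigma$, and $6s\le\delta(v)\le\min(24s,2)$. If $s\le s_0$, then $W$ lies within $26s$ of a point of $\partial\Sigma$. So a rim core of scale $s$ contains $B_{2\ell}(y)$ and has $v$ in its anchor. If $s>s_0$, the central core has these two properties.

Finally, a rim core of scale $s<s_0$ is served by the nearest rim core of scale $2s$. One of scale $s_0$ is served by $W_*$.

The anchors have bounded overlap, and the creases of $\rho$ lie in finitely many hyperplanes. We can therefore choose disjoint dyadic parking cubes $c_W\subset E$, of side a fixed multiple of $s$, on which $\rho$ is affine. Proposition 3.2 now gives $\mu$ and, for large $N$, the manifold $\mathcal M$ and the map $H$.

*Step 2: standard position.* Let $\rho_*$ be the homeomorphism of $\mathcal M$ that equals $\iota_Q\rho\iota_Q^{-1}$ on each $\iota_Q(V)$ and the identity elsewhere. It takes $\iota_Q(U)$ onto $\iota_Q(\Pi)$.

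For a wall tile, $\rho H\iota_Q=\tau_Q$ on $\Pi$. In this case put $\sigma_Q=\tau_Q$.

For a pancake $P$, embed $K_P$ in $\mathbb R^n$ by $\pi$ on the lower copy and by $\iota_Q(z)\mapsto\tau_Q(z',-z_n)$ on the pieces $\iota_Q(\Pi)$. There is $\kappa>0$, *independent of $N$*, such that the interior of each $\rho(c_W)$ contains $\mu$ disjoint cubes of side $3\kappa\operatorname{diam}W^1$.

By (P2) and Proposition 3.2(d), there is a uniform homeomorphism $\omega$, supported in the sets $\rho(c_W)$, with the following property. On each $K_P$, the map $\omega\rho H$ is the above embedding followed by a similarity of ratio $\kappa$, of suitable orientation, that centres it in one of those cubes. Thus, for a pancake tile, $\sigma_Q=\omega\rho H\iota_Q|\Pi$ is a similarity of ratio $\kappa r_Q$ with image in $R$.

*Step 3: recovering the factor $\kappa$.* Let $N_0$ be a power of two. Let $\lambda_i$ be the homotheties of ratio $1/N_0$ that take $S$ onto its $N_0^{n-1}$ subcubes. The open set $\operatorname{int}\hat\Pi\setminus\bigcup_i\lambda_i\Pi_1$ is connected and contains the disjoint balls $\lambda_iR$. If $N_0$ is large, it also has room for $N_0^{n-1}$ disjoint cubes of side $32/(\kappa N_0)$.

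By (P2) there is a PL homeomorphism $\chi$, compactly supported in this open set, that is a homothety of ratio $1/\kappa$ on each $\lambda_iR$. Put

$$\mathcal E=\{\lambda_i^{-1}\chi\lambda_i|\Pi\}.$$

Each member of $\mathcal E$ is the identity on $\Pi_1$ and a homothety of ratio $1/\kappa$ on $R$.

Only now do we fix $N$, as a large multiple of $\mu N_0$. Group the tiles of each face into blocks of $N_0^{n-1}$. For each block there is a similarity $\sigma$ such that its tiles have $\sigma_Q=\sigma\lambda_i$. The pyramids $\sigma\hat\Pi$ have disjoint interiors. They lie in $\Pi_1$ for the wall, and in the sets $\rho(c_W)\subset R$ for pancakes. Let $\chi_*$ equal $\sigma\chi\sigma^{-1}$ on each pyramid and the identity elsewhere. Define

$$\Psi=\chi_*\,\omega\,\rho\,H\,\rho_*,\qquad \varphi'=\pi\circ\Psi^{-1},\qquad e_Q=\chi_*\sigma_Q=\Psi\iota_Q\rho^{-1}.$$

Then $\varphi'e_Q=\tau_Q\varphi$, so $(e_Q,\tau_Q)$ is a cell.

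*Step 4: verification.* We have $e_Q=\sigma_Qe'$ with $e'\in\mathcal E$. Either $e_Q(\Pi)\subset\Pi_1$ and $\sigma_Q$ has ratio $r_Q$, or $e_Q(\Pi)\subset R$ and $\sigma_Q$ has ratio $\kappa r_Q$. This gives (c).

The map $\Psi$ is uniform. So $\varphi'$ is uniform on the convex set $\operatorname{int}\Pi$, and it extends to a Lipschitz map on $\Pi$. It is the identity near $\partial\Pi\cap\Pi_1$. Its openness and statement (b) follow from Proposition 3.2(a) and (b). Statement (e) holds because $\iota_Q(V)$ has diameter $O(r_Q)$ and its spare sheet covers $\tau_QT_1$.

For (d), let $u=\rho^{-1}(z)$ be an interior point of $U$, outside $\Pi_1$ and off the slits. It is also a point of $\mathcal M$, and it lies in no $\iota_Q(V)$. Thus $\tilde z=\Psi(u)$ belongs to $\Pi^\flat$, and $\varphi'(\tilde z)=\varphi(z)$.

If $\tilde z\ne z$, then $u$ lies in an anchor, of scale $s\le\delta(u)$. By Proposition 3.2(c) and the location of the supports of $\omega$ and $\chi_*$, we have $\|\tilde z-z\|=O(s)$. Since $\rho$ is bi-Lipschitz, this proves (d) on a dense set. Compactness of $\Pi^\flat$ gives it everywhere. Finally, (d) shows that $\varphi'=\varphi$ on $\partial\Pi\setminus\Pi_1$, which completes (a). ∎

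**Proof of Theorem 3.1.** *Necessity.* The set $Z$ is closed, and it is nonempty because $f$ is onto. Given $x$, consider the ray $y(t)=f(x)+tv$, where $v$ is a unit vector and $f(x)=\|f(x)\|v$. Apply (2.1) in steps of length $1/k$, interpolate linearly, and use the Arzelà–Ascoli theorem. This gives an $L$-Lipschitz curve $\gamma$ from $x$ with $f(\gamma(t))=y(t)$. Then

$$\operatorname{Lip}(f)\operatorname{dist}(\gamma(t),Z)\ge\|y(t)\|\ge t,$$

and reparametrizing gives (J).

*Sufficiency.* We first treat $m=n$. Put $\mathcal X=\mathbb R^n\setminus Z$.

*Step 1: a map whose only folds are boundaries of cubes.* Triangulate the dyadic Whitney cubes of $\mathcal X$ in the standard way, so that only finitely many vertex stars occur up to translation and dilation. The *scale* $s_\zeta$ of an $n$-simplex $\zeta$ is the side of its Whitney cube. It is comparable to $\operatorname{dist}(\zeta,Z)$. Give each vertex $v$ the scale $s_v$ of a simplex containing it.

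Colour the vertices with finitely many colours so that neighbours differ. Choose generic points $w_i\in[1,2]^n$, one for each colour, and send a vertex $v$ of colour $i$ to $s_vw_i$. The affine extension $\pi_0$ is injective on each simplex. For a fixed large power of two $\beta$, the set $\pi_0(\zeta)$ lies in the interior of $Y_\zeta=s_\zeta[\beta^{-1},\beta]^n$.

Put $\pi=\pi_0$ on the simplices where $\pi_0$ preserves orientation. For any other simplex $\zeta$, remove the interior of $\pi_0(\zeta)$ from the upper copy of the pancake over $Y_\zeta$. By (P1), $\pi_0|\partial\zeta$ extends to a PL homeomorphism of $\zeta$ onto what remains. On $\zeta$, let $\pi$ be this homeomorphism followed by the projection. We make homothetic choices in homothetic situations, so $\pi$ is uniform.

Now $\pi$ preserves orientation outside the lower copies, which are disjoint balls interior to simplices. It is therefore open except on their boundaries. Divide these boundaries into small equal cubes, and erect a wall over each cube on the upper copy.

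*Step 2: the cores.* Let $\zeta$ be a simplex of scale $s$. From its barycentre, go straight towards a nearest point of $Z$ until we reach a simplex $\zeta^-$ of scale at most $s/2$. Also follow the curve given by (J) until we reach a simplex $\zeta^+$ of scale at least $2s$. Along that curve,

$$\operatorname{dist}(\gamma(t),Z)\ge\max\{\operatorname{dist}(\gamma(0),Z)-t,\ ct\}.$$

Hence both paths have length $O(s)$ and meet boundedly many simplices. These simplices all have scale in $[s/K,Ks]$, for a fixed power of two $K$.

Let $A_\zeta$ be the interior of the union of these simplices, with the lower copies removed. It is connected.

For powers of two $a$ small and $b$ large, define the two PL balls

$$\Omega_\pm=[-b,b]^n\setminus\{y:\|y'\|<a,\ \pm y_n>-a\}.$$

Each is a cube with a well drilled just past the origin, and their union is $\{a\le\|y\|\le b\}$. The simplex $\zeta$ gets the two cores $(s\Omega_\pm,\ as/(2K),\ A_\zeta)$. For small $a$ and large $b$, both contain in their interiors all the cubes $Y_{\zeta'}$ for the simplices $\zeta'$ used in $A_\zeta$. Assign the walls in $\zeta$ to one of these two cores. Then (S2) and (S3) hold.

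For (S1), let $y$ be a boundary point of one of these cores, so that $as\le\|y\|\le bs$. If $b\ge4Ka$, one of $\zeta^-,\zeta,\zeta^+$ has a scale $s'$ with $2as'\le\|y\|\le bs'/2$. Take the core $s'\Omega_-$ of that simplex if $y_n\ge0$, and its core $s'\Omega_+$ otherwise. It is adjacent to the given core and contains $B_{as'}(y)\supset B_{2\ell}(y)$.

The intersection of the two cores is a cube with wells removed. Increasing $\|y'\|$ leads from any of its points to the lateral boundary of that cube, which is connected because $n\ge3$. This proves (S1).

Apply Proposition 3.2 and put $f_1=\pi\circ H^{-1}$. This map is uniform on $\mathcal X$. By Proposition 3.2(c), $\|f_1(x)\|$ is comparable to $\operatorname{dist}(x,Z)$. Extended by $0$ on $Z$, it is therefore Lipschitz on $\mathbb R^n$. Its *cells of generation $1$* are $(H\iota_Q\rho^{-1},\tau_Q)$. It is open at all points of $\mathcal X$ outside their bases.

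*Step 3: iteration.* Obtain $f_{k+1}$ from $f_k$ by replacing $\tau\varphi e^{-1}$ with $\tau\varphi'e^{-1}$ on each cell $(e,\tau)$ of generation $k$. The cells of generation $k+1$ are $(e\,e_Q,\ \tau\tau_Q)$.

Write the embedding of a cell of generation $1$ as $\psi\circ e$ with $e\in\mathcal E$. By Proposition 3.3(c), the embeddings of all its descendants have the form $\psi\circ\sigma\circ e'$, with $\sigma$ a similarity and $e'\in\mathcal E$. Consequently, over all generations, the linear parts of the embedding of a cell, divided by the ratio of the cell, belong to one finite set.

It follows that the replacement maps are Lipschitz along segments inside cells, with one constant for all generations. They preserve boundary values. By induction, the $f_k$ have a common Lipschitz constant on $\mathbb R^n$. Ratios at least halve with each generation, so $f_k$ converges locally uniformly to a Lipschitz map $f$.

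For each cell $(e,\tau)$ of generation $k$, we have $f=f_{k+1}$ on $e(\Pi^\flat)$. Hence, by Proposition 3.3(d),

$$f(e(\Pi))=\tau T.\tag{3.1}$$

For generation $1$, the box $\tau T$ lies in a core, which does not contain $0$. Therefore $f^{-1}(0)=Z$.

*Step 4: openness.* We show that $f$ is $L$-open at every $x$, with $L$ independent of $x$.

*Case 1: $x\in Z$.* Given $y\ne0$, follow the curve from (J) until its distance from $Z$ equals $\|y\|$. We reach a simplex within $O(\|y\|)$ of $x$, of scale comparable to $\|y\|$. Since $a$ is small and $b$ is large, one of its two cores contains $y$. The lower copy of a pancake of that core contains a point over $y$, and this point lies in no cell. By Proposition 3.2(c), its image under $H$ is a preimage of $y$ under $f$ within $O(\|y\|)$ of $x$.

*Case 2: $x$ lies in cells of every generation.* Let $(e,\tau)$ be such a cell, of generation at least $2$ and ratio $r$. By (3.1) and Proposition 3.3(e),

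$$f(B_{Lr}(x))\supset\tau T_1\supset B_r(f(x)).$$

These ratios tend to $0$.

*Case 3: all other points.* Such a point $x$ lies on no base, because each base is covered by bases of the next generation. Call $x$ *good at level $k$* if two conditions hold:

* $f_k$ is PL near $x$, with linear parts in the fixed finite set arising in Step 3, and it is open at $x$;
* some neighbourhood of $x$ meets no cell of generation $k$, except possibly one containing $x$.

The point $x$ is good at level $1$. Suppose it is good at level $k$.

If no cell of generation $k$ contains $x$, then $f=f_k$ near $x$, and we are done. Otherwise $x=e(z)$ for such a cell $(e,\tau)$. If $z\in\operatorname{int}\Pi$ or $z\in\partial\Pi\cap\Pi_1$, then $x$ is good at level $k+1$, by Proposition 3.3(a) and (b). This can happen only finitely often.

It remains to treat $z\in\partial\Pi\setminus\Pi_1$. Here $f(x)=f_k(x)$. Any $y$ near $f(x)$ equals $f_k(x')$ for some $x'$ with $\|x'-x\|=O(\|y-f(x)\|)$. If $x'$ is outside the cell, then $f(x')=y$. If $x'=e(z')$, Proposition 3.3(d) gives $\tilde z\in\Pi^\flat$ with $f(e(\tilde z))=y$ and $\|\tilde z-z\|=O(\|z'-z\|)$. Thus $\|e(\tilde z)-x\|=O(\|y-f(x)\|)$, with a uniform constant.

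By Lemma 2.2, $f$ is a Lipschitz quotient.

*Step 5: $m<n$.* The cone over the Hopf map is

$$h(z,w)=\frac{(2z\bar w,\ |z|^2-|w|^2)}{\sqrt{|z|^2+|w|^2}},\qquad h(0)=0.$$

It maps $\mathbb C^2$ onto $\mathbb R^3$, preserves Euclidean norms, is positively homogeneous, and is a submersion off the origin. By Lemma 2.2 it is a Lipschitz quotient. Its products with identity maps are Lipschitz quotients $\mathbb R^{k+1}\to\mathbb R^k$, $k\ge3$, that vanish only at $0$. Composing $f$ with these maps completes the proof. ∎

**Example 3.4.** Every nonempty closed subset of a hyperplane satisfies (J): move away along the normal. So for $n\ge3$ each such set, including the hyperplane itself, is the exact zero set of a Lipschitz quotient of $\mathbb R^n$ onto itself.

The $n$-fold product of the symmetric Cantor set of ratio $\lambda<\frac12$ also satisfies (J). A suitable curve runs along the middle gaps through the centres of successively larger construction cubes. The Hausdorff dimension of this set is $n\log2/\log(1/\lambda)$, which tends to $n$ as $\lambda\to\frac12$. On the other hand, (J) implies porosity, so dimension $n$ is never attained.

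A sphere is never a zero set, because no curve as in (J) can start inside it.

**Remark 3.5.** Theorem 3.1 fails whenever $m\le2\le n$.

* For $m=n=2$, fibres are finite [8], although a line satisfies (J).
* For $m=1$, the zero set must separate $\mathbb R^n$, which a point does not.
* For $m=2<n$, a single point $z$ is again not a zero set. Otherwise $\arg f$ would have a continuous branch on the simply connected set $\mathbb R^n\setminus\{z\}$. This branch would be bounded on $\{\|f\|=1\}$, which is compact by (2.1). But lifting a path that winds around the unit sphere of $\mathbb R^2$ infinitely often makes it unbounded there.

## 4. Local variant and conclusion

We return to (1.1). The hypotheses (H2) and (H3) of [2] imply that $F$ is $d$-Lipschitz near $x^*$, and they require:

**(H)** $(F(x^*)+G)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ with a modulus $M$ such that $Md<1$.

We use the Lyusternik–Graves theorem [5, Chapters 3 and 5] in the following form. Let $\Phi$ be continuous near $x^*$, with $\Phi^{-1}$ pseudo-Lipschitz around $(0,x^*)$ with modulus $M$. Let $\Theta$ be $d$-Lipschitz near $x^*$, with $\Theta(x^*)=0$ and $Md<1$. Then $(\Phi+\Theta)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ with any modulus greater than $M/(1-Md)$.

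**Theorem 4.1.** *Let $n\ge3$, let $F:\mathbb R^n\to\mathbb R^n$ be $d$-Lipschitz near $x^*$, and let $x^*\in Z\subset\mathbb R^n$. The following are equivalent.*

*(i) There is a single-valued $G$, Lipschitz near $x^*$ and satisfying (H), such that the solution set of (1.1) coincides with $Z$ near $x^*$.*

*(ii) For some $\varepsilon>0$, the set $Z_\varepsilon=Z\cap B_\varepsilon(x^*)$ is closed and satisfies (J).*

*Proof.* Assume (ii). Theorem 3.1 gives a Lipschitz quotient $f$ of $\mathbb R^n$ onto itself with zero set $Z_\varepsilon$. Put $G=\lambda f-F$. The solution set of (1.1) is then $Z_\varepsilon$. Moreover,

$$F(x^*)+G=\lambda f-(F-F(x^*)),$$

so its inverse is pseudo-Lipschitz with modulus $O(1/\lambda)$. Thus (H) holds for large $\lambda$.

Assume (i). Then $F+G$ is Lipschitz near $x^*$ and has a pseudo-Lipschitz inverse. The lifting argument in the proof of Theorem 3.1 gives $t_1>0$ and $c\in(0,1]$ with the following property. For all small $\varepsilon$, each point of $B_{2\varepsilon}(x^*)$ starts a $1$-Lipschitz curve on $[0,t_1]$ with $\operatorname{dist}(\gamma(t),Z_\varepsilon)\ge ct$.

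Take $2\varepsilon\le ct_1$. Since $x^*\in Z_\varepsilon$, the curve reaches $\partial B_{2\varepsilon}(x^*)$ at a time $t_0\le2\varepsilon/c$. Continue it radially from there. Its distance from $Z_\varepsilon$ is then at least $\varepsilon+t-t_0\ge ct/2$. From points outside $B_{2\varepsilon}(x^*)$, move radially at once. This proves (J). The set $Z_\varepsilon$ is closed by continuity. ∎

**Remark 4.2.** Take $F=0$, let $g$ be the identity, and let $G$ be one of the maps in Example 3.4, with $x^*\in Z$. All hypotheses of [2] hold, and (1.2) says only that $x_{k+1}\in Z$. So even for square systems with Lipschitz data in dimension $n\ge3$, the iterates may wander over a hyperplane. The existence statement in [2, Theorem 3.1] cannot be extended to all sequences that stay near $x^*$.

**Conclusion.** For Lipschitz systems with $n\ge m\ge3$, a Lipschitz inverse forces a nonempty closed solution set to satisfy (J), and it forces nothing else. Local uniqueness in the analysis of (1.2) is therefore a separate assumption. We have not classified the zero sets for $m\le2$, and the argument does not address infinite-dimensional spaces.
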